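# Learning coordinate gradients under arbitrary marginal distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ying and Campbell proved that multi-task gradient learning recovers a regression function and its gradient at the rate $m^{-\theta/(3(d+2)+4\theta)}$, provided that the inputs have a $\theta$-Hölder density and satisfy a boundary condition. We replace these hypotheses by a necessary and sufficient one. For every Borel marginal distribution and every sample size, we determine the best error attainable over Hölder multi-task kernels, up to a logarithm, in terms of packings of balls on which the distribution lies close to a hypersurface. For rates $m^{-\zeta}$ with $\zeta<1/2$ the characterization is exact, and no distribution allows $\zeta>1/2$. A single algorithm without tuning parameters attains these rates. We also improve the rate of the original algorithm under weaker assumptions.

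## 1 Introduction

Let $X\subset\mathbb R^d$ be a compact convex set with non-empty interior, scaled to have diameter at most one, and let $Y=[-M,M]$. A sample $\mathbf z=\{(x_i,y_i):1\le i\le m\}$, $m\ge2$, is drawn independently from a distribution $\rho$ on $X\times Y$ with marginal $\mu$ and regression function $f_\rho$. Gradient learning asks for the vector $\vec f_\rho=(f_\rho,\nabla f_\rho)$, whose last $d$ components serve to rank the variables and to measure how they interact. We write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm of scalar and vector-valued functions.

Ying and Campbell [18] estimate $\vec f_\rho$ in the reproducing kernel Hilbert space (RKHS) $\mathcal H_{\mathcal K}$ of a multi-task kernel, by least-square multi-task gradient learning (LSMGL). Their Theorem 7 assumes that $\vec f_\rho\in\mathcal H_{\mathcal K}$, that $\mu$ has a $\theta$-Hölder density, and that the $s$-neighbourhood of $\partial X$ has mass $O(s)$. It gives

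$$\mathbb E\|\vec f_{\mathbf z}-\vec f_\rho\|_\mu^2\le C\,m^{-\frac{\theta}{3(d+2)+4\theta}}.\tag{1}$$

For the uniform distribution they state the exponent $1/(3d+9)$.

We ask for which $\mu$ a bound of this kind holds, and with which exponent. There is an evident obstruction: if the inputs in some ball lie near a hypersurface, the derivative across that hypersurface is hard to see. Our main theorem says that this is the only obstruction. We measure it by a geometric function $F_\mu$ and prove, for $0<\gamma<2$, that

$$\text{the rate } m^{-\frac{\gamma}{2+\gamma}}\text{ is attainable for every kernel of a given Hölder class}\iff F_\mu(t)=O(t^\gamma).$$

A related packing quantity gives the optimal error for every $\mu$ and every $m$, up to a factor $\log m$. No density is needed. Some distributions of arbitrarily small Hausdorff dimension allow the same exponent $1/2$ as the uniform distribution.

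The optimal rates are attained by replacing the Gaussian weights of LSMGL with optimized ones. For LSMGL itself, assuming only a bounded density, we raise the exponent in (1) to $\min\{1/9,\,2/(2d+9)\}$, up to a logarithm. For the gradient kernel introduced in [18] we raise it to $1/4$.

Section 2 fixes the model and defines the geometric quantities. Section 3 describes the algorithm with optimized weights. The error bounds are stated in Section 4 and evaluated on examples in Section 5. Their proofs are in the appendix.

### 1.1 Related work

Kernel gradient learning was introduced by Mukherjee and Zhou [14] and Mukherjee and Wu [12], and its multi-task form is developed in [18, 19]. The exponents in [12, 14, 18] are of order $1/d$. Mukherjee, Wu and Zhou [13] replace $d$ by the dimension of a manifold carrying the data, the target being the gradient along the manifold. Guo [5] obtains, for an early stopping algorithm in large dimension, an exponent independent of $d$. These bounds rest on sufficient conditions on a density.

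Derivatives can also be estimated by differentiating a kernel ridge regression estimator; see Fischer and Steinwart [3], Liu and Li [10], and Hou and Li [6]. The optimal derivative rates there concern particular smoothness scales and regular designs. For example, [6] takes a density bounded above and below on a cube. We know of no earlier characterization of the marginals that permit a given rate.

Linear estimators computed by convex programming are nearly minimax over ellipsoids, as shown by Juditsky and Nemirovski [8]. For random design, Pathak, Wainwright and Xiao [15] and Liu, Zhang, Chen and Fang [9] express the minimax risk as a variational problem over covariance operators. Our Proposition 3 is a version of this principle, adapted to an unknown marginal, and we use it as a tool. Its lower bound and duality step follow the approach of [9]. Our contribution is the geometric solution of the variational problem for gradients.

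Our notion of flatness is a curved analogue of the $\beta$-numbers of Jones [7] and David and Semmes [1]. Covering a set by balls whose radii are read off from a function, as in Lemma 8, is a device of Whitney type used by Fefferman and Phong [2].

## 2 Multi-task kernels and flat balls

This section specifies the kernels under study and then the quantities that replace the hypotheses on $\mu$.

### 2.1 The multi-task model

Let $\mathcal K:X\times X\to\mathbb R^{(d+1)\times(d+1)}$ be a continuous multi-task kernel, normalized by $\operatorname{tr}\mathcal K(x,x)\le1$. Elements of $\mathcal H_{\mathcal K}$ are written $\vec f=(f_1,\vec f_2)$. They satisfy $\vec f(x)=\mathcal K_x^*\vec f$, where $\mathcal K_xv=\mathcal K(\cdot,x)v$; see [11]. In particular, $\|\vec f(x)\|\le\|\vec f\|_{\mathcal K}$.

For $0<\beta\le1$, let $\mathbb K_\beta$ be the class of such kernels with

$$\|\mathcal K_x-\mathcal K_u\|_{HS}^2=\operatorname{tr}\big[\mathcal K(x,x)+\mathcal K(u,u)-2\mathcal K(x,u)\big]\le\|x-u\|^{2\beta}.$$

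Every smooth kernel has a positive multiple in $\mathbb K_1$. The proof of (1) in [18] uses a Lipschitz bound of this kind and integrates $\nabla f_\rho$ along segments in $X$. The class $\mathbb K_1$ and the convexity of $X$ make these requirements explicit. The support of $\mu$ may be any closed subset of $X$.

With $w_{ij}=s^{-d-2}\exp(-\|x_i-x_j\|^2/2s^2)$, the LSMGL estimator is

$$\vec f_{\mathbf z}=\arg\min_{\vec f\in\mathcal H_{\mathcal K}}\Big\{\frac1{m^2}\sum_{i,j}w_{ij}\big[y_i-f_1(x_j)-\langle\vec f_2(x_j),x_i-x_j\rangle\big]^2+\lambda\|\vec f\|_{\mathcal K}^2\Big\}.\tag{2}$$

Let $\mathcal H^\nabla=\{\vec f\in\mathcal H_{\mathcal K}:\vec f_2=\nabla f_1\}$. This subspace is closed, because convergence in $\mathcal H_{\mathcal K}$ implies uniform convergence. Its reproducing kernel $\mathcal K^\nabla$ depends on $\mathcal K$ alone. We call $\mathcal K$ a *gradient kernel* if $\mathcal K^\nabla=\mathcal K$. By [18, Theorem 2], every smooth scalar Mercer kernel $G$ yields the gradient kernel

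$$\begin{pmatrix}G(x,u)&\nabla_uG(x,u)^T\\ \nabla_xG(x,u)&\nabla^2_{xu}G(x,u)\end{pmatrix}.$$

Throughout, the target is an element $\vec f_\rho\in\mathcal H^\nabla$ whose first component is a version of $\mathbb E[y\mid x]$.

### 2.2 Flatness of the marginal distribution

Fix $\beta$. We use open balls $B=B(z,r)$ with $z\in X$ and $0<r\le1$, and write $2B=B(z,2r)$. A *packing* is a finite family of such balls whose doubles are pairwise disjoint.

**Definition 1** *A defining function for $B=B(z,r)$ is a $C^1$ function $\phi$ on $X\cap2B$ such that*

$$\|\nabla\phi(z)\|=1,\qquad\|\nabla\phi(x)-\nabla\phi(u)\|\le\tfrac18\big(\|x-u\|/r\big)^\beta.$$

*The energy and the information of $B$ are*

$$e(B)=r^{2\beta}\mu(B),\qquad\iota(B)=r^{2\beta}\inf_\phi\int_{2B}\phi^2\,d\mu,$$

*the infimum being over defining functions. The ball is $t$-flat if $\iota(B)\le t^2e(B)$.*

A defining function satisfies $\|\nabla\phi-\nabla\phi(z)\|\le1/4$ on $X\cap 2B$, so it behaves like the signed distance to a hypersurface. Thus $B$ is $t$-flat when the mass around it lies, in mean square, within about $t$ of a hypersurface.

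Subtracting the $\mu$-mean of $\phi$ on $2B$ does not increase the integral. We may therefore assume $|\phi|\le5r$, and the infimum is attained by the Arzelà–Ascoli theorem.

For a packing $\mathcal B$, let $e(\mathcal B)$ and $\iota(\mathcal B)$ denote the sums over its balls. Note that $e(\mathcal B)\le1$. Define

$$F_\mu(t)=\sup\{e(\mathcal B):\mathcal B\text{ is a packing of }t\text{-flat balls}\},$$

$$\Phi_m(\mu)=\sup_{\mathcal B}\ \frac{e(\mathcal B)}{1+m\max_{B\in\mathcal B}\iota(B)+\sqrt{m\,\iota(\mathcal B)}},\tag{3}$$

where the second supremum is over all packings. Neither quantity involves a kernel. The condition $F_\mu(0)=0$ says that no non-empty relatively open piece of the support of $\mu$ lies in the zero set of a $C^{1,\beta}$ function with non-vanishing gradient.

Separating the $t$-flat balls of a packing from the others gives

$$e(\mathcal B)\le F_\mu(t)+t^{-2}\iota(\mathcal B),\qquad t>0.\tag{4}$$

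If $F_\mu(t)=O(t^\gamma)$, optimizing over $t$ yields

$$e(\mathcal B)\le C\,\iota(\mathcal B)^\zeta,\qquad\zeta=\frac{\gamma}{2+\gamma}.\tag{5}$$

## 3 Optimization and solution

In (2), the outputs act at each $x_j$ through the vector $\sum_iw_{ij}y_i(1,x_i-x_j)$. We keep this linear structure but let the kernel and the inputs choose the coefficients. Let $W=(W_{ji})$, with $W_{ji}\in\mathbb R^{d+1}$, attain

$$\lambda_{\mathbf x}=\frac1m\min_W\Big\{\sup_{\vec f\in\mathcal H^\nabla,\ \|\vec f\|_{\mathcal K}\le1}\ \sum_j\Big\|\vec f(x_j)-\sum_iW_{ji}f_1(x_i)\Big\|^2+\sum_{i,j}\|W_{ji}\|^2\Big\}.\tag{6}$$

Multi-task gradient learning with optimized weights (OWMGL) returns

$$\hat f_{\mathbf z}=\arg\min_{\vec f\in\mathcal H^\nabla}\Big\{\frac1m\sum_j\Big\|\vec f(x_j)-\sum_iW_{ji}y_i\Big\|^2+\Big(\lambda_{\mathbf x}+\frac1m\Big)\|\vec f\|_{\mathcal K}^2\Big\}.\tag{7}$$

Both problems are finite dimensional. Regard $W$ as an $m(d+1)\times m$ matrix and put $\mathbf K=(\mathcal K^\nabla(x_i,x_j))_{i,j}$ and $\mathbf y=(y_i)_i$. Let $\Pi$ be the $m\times m(d+1)$ matrix that selects the first entry of each block.

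**Theorem 2** *Problem (6) has a unique solution, and*

$$m\lambda_{\mathbf x}=\min_W\big\{\|(I-W\Pi)\mathbf K^{1/2}\|^2+\|W\|_{HS}^2\big\}.\tag{8}$$

*Moreover, $\hat f_{\mathbf z}=\sum_j\mathcal K^\nabla_{x_j}c_j$, where $(c_j)_j=(\mathbf K+(m\lambda_{\mathbf x}+1)I)^{-1}W\mathbf y$.*

**Proof:** The sampling map $U\vec f=(\vec f(x_j))_j$ on $\mathcal H^\nabla$ satisfies $UU^*=\mathbf K$. The supremum in (6) is $\|(I-W\Pi)U\|^2$, which gives (8). This objective is strictly convex and coercive. The last assertion is the normal equation of (7), combined with the identity $(U^*U+aI)^{-1}U^*=U^*(\mathbf K+aI)^{-1}$. ■

| Step | Given $\mathcal K^\nabla$ and the sample $\mathbf z$ |
|---|---|
| 1 | Form the kernel matrix $\mathbf K$. |
| 2 | Solve the convex program (8) for $W$ and $\lambda_{\mathbf x}$. |
| 3 | Compute the coefficients of Theorem 2 and output $\hat f_{\mathbf z}$. |

Table 1: Pseudo-code for OWMGL

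## 4 Statistical error analysis

We now state the main results. Define the minimax risk

$$\mathcal R_m(\mathcal K,\mu)=\inf_{\tilde f}\ \sup\ \mathbb E\|\tilde f-\vec f_\rho\|_\mu^2.$$

The supremum is over all distributions with marginal $\mu$ and $|y|\le1$, and all their targets with $\|\vec f_\rho\|_{\mathcal K}\le1$. The infimum is over all estimators, including those that know $\mu$.

Let $\widehat{\mathcal R}_m(\mathcal K,\mu)$ be the same supremum for OWMGL. Since OWMGL is linear in $\mathbf y$, its error in general is at most $R^2\,\widehat{\mathcal R}_m(\mathcal K,\mu)$, where $R=\max\{M,\|\vec f_\rho\|_{\mathcal K}\}$.

**Theorem 3** *Let $0<\beta\le1$ and let $\mu$ be any Borel probability measure on $X$.*

1. *There are constants $c,C>0$, depending only on $d$ and $\beta$, such that for every $m\ge2$,*
$$c\,\Phi_m(\mu)\le\sup_{\mathcal K\in\mathbb K_\beta}\mathcal R_m(\mathcal K,\mu)\le\sup_{\mathcal K\in\mathbb K_\beta}\widehat{\mathcal R}_m(\mathcal K,\mu)\le C\,\Phi_m(\mu)\log m.$$
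*Moreover, $\Phi_m(\mu)\ge c\,m^{-\beta/(1+\beta)}$.*

2. *For $0<\gamma<2$ the following are equivalent.*
   - *(a) $F_\mu(t)=O(t^\gamma)$.*
   - *(b) $\mathcal R_m(\mathcal K,\mu)=O(m^{-\gamma/(2+\gamma)})$ for each $\mathcal K\in\mathbb K_\beta$, with a constant that may depend on $\mathcal K$.*
   - *(c) $\sup_{\mathcal K\in\mathbb K_\beta}\widehat{\mathcal R}_m(\mathcal K,\mu)=O(m^{-\gamma/(2+\gamma)})$.*

   *If $F_\mu(t)=O(t^2)$, the supremum in (c) is $O(\sqrt{\log m/m})$.*

3. *We have $\mathcal R_m(\mathcal K,\mu)\to0$ for each $\mathcal K\in\mathbb K_\beta$ if and only if $F_\mu(0)=0$. In that case $\sup_{\mathcal K\in\mathbb K_\beta}\widehat{\mathcal R}_m(\mathcal K,\mu)\to0$.*

Taking $\beta$ small in parts 1 and 2 shows that no polynomial rate holds for all continuous kernels. Some smoothness of the kernel is therefore indispensable in (1).

The second theorem concerns the unmodified algorithm (2).

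**Theorem 4** *The following bounds hold with $C$ independent of $m$.*

1. *Let $\mathcal K\in\mathbb K_1$ and let $\mu$ have a bounded density. Put $a=\min\{\frac19,\frac2{2d+9}\}$, $s=m^{-2a}$ and $\lambda=s^2$. Then*
$$\mathbb E\|\vec f_{\mathbf z}-\vec f_\rho\|_\mu^2\le C\,m^{-a}\log m.$$

2. *Let $\mathcal K\in\mathbb K_\beta$ be a gradient kernel. Let $\mu$ have no atoms and satisfy $F_\mu(t)=O(t^\gamma)$ with $0<\gamma\le2$. Put*
$$\nu=m^{-\frac{2+\gamma}{2+2\gamma}},\qquad s=\frac{\min_{i\ne j}\|x_i-x_j\|}{2\sqrt{\log m}},\qquad\lambda=\frac{\nu}{ms^{d+2}}.$$
*Then $\mathbb E\|\vec f_{\mathbf z}-\vec f_\rho\|_\mu^2\le C\,m^{-\gamma/(2+2\gamma)}$.*

With the bandwidth of part 2, LSMGL is a small perturbation of ridge regression. We do not claim that the exponents in Theorem 4 are optimal for LSMGL.

## 5 Examples

In this section $\beta=1$, as in [18]. We first estimate $F_\mu$ for three families of marginals.

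**Proposition 1** *We have $F_\mu(t)=O(t^\gamma)$ in each of the following cases.*

1. *$\mu(B(x,r))\le C_0r^{d-1+\alpha}$ for all $x$ and $r$, where $0<\alpha\le1$, and $\gamma=\alpha$.*
2. *$\mu$ has a $\theta$-Hölder density on $X$, where $0<\theta\le1$, and $\gamma=1+\theta$.*
3. *$\gamma=2$, and there is $c_0>0$ such that*
$$\int_{B(x,\ell)}h^2\,d\mu\ge c_0\,\ell^2\mu(B(x,\ell))$$
*for all $x\in\operatorname{supp}\mu$, all $\ell\le1$ and all affine $h$ with $\|\nabla h\|=1$.*

Case 1 includes bounded densities and many singular measures. It cannot be extended to $\alpha=0$, since $\mu$ could then lie on a hyperplane.

Case 3 includes the $d$-fold product of the uniform Cantor measure with any contraction ratio less than $1/2$. Indeed, $B(x,\ell)$ contains a cube of the construction with comparable size and mass. On that cube the coordinates are independent, with variances of order $\ell^2$. These measures have arbitrarily small dimension.

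| marginal | [18] | LSMGL | LSMGL, gradient kernel | OWMGL |
|---|---|---|---|---|
| uniform | $\frac1{3d+9}$ | $a$ | $\frac13$ | $\frac12$ |
| $\theta$-Hölder density | $\frac{\theta}{3d+6+4\theta}$ | $a$ | $\frac{1+\theta}{4+2\theta}$ | $\frac{1+\theta}{3+\theta}$ |
| bounded density | – | $a$ | $\frac14$ | $\frac13$ |
| case 1 | – | – | $\frac{\alpha}{2+2\alpha}$ | $\frac{\alpha}{2+\alpha}$ |
| Cantor product | – | – | $\frac13$ | $\frac12$ |

Table 2: Exponents in the bounds on the squared error, ignoring logarithms. Here $a=\min\{\frac19,\frac2{2d+9}\}$.

The next example shows that part 2 of Theorem 3 fails at $\gamma=2$, and that part 1 needs some logarithmic factor.

**Proposition 2** *For the middle-thirds Cantor measure on $X=[0,1]$,*

$$\Phi_m(\mu)\asymp m^{-1/2},\qquad\sup_{\mathcal K\in\mathbb K_1}\mathcal R_m(\mathcal K,\mu)\asymp\sqrt{\log m/m}.$$

## 6 Conclusions

The rate at which gradients can be learned with Hölder multi-task kernels is governed by the packings of flat balls of the marginal distribution. This gives a necessary and sufficient condition for consistency and for every exponent below $1/2$. One convex program attains all these rates without knowing the marginal.

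Several questions remain. The true gap in part 1 of Theorem 3 lies between $\sqrt{\log m}$ and $\log m$ when $\beta=1$. We have not tracked how the constants depend on $d$. We also do not treat the hinge loss, which was raised as a question in [18].

## Appendix

The letters $c,C$ denote positive constants that may change from line to line. We write $\preceq$ for the order of self-adjoint operators.

### Proof of Proposition 1

Let $t\le1$ and fix a large constant $L\ge1$. The balls of a packing with $r<Lt$ have total energy at most $L^2t^2$. Consider a $t$-flat ball $B=B(z,r)$ with $r\ge Lt$ and $\mu(B)>0$. Choose a defining function with $\int_{2B}\phi^2d\mu\le t^2\mu(B)$.

The slab $\Gamma=\{x\in X\cap B:|\phi(x)|\le2t\}$ has mass at least $\frac34\mu(B)$. For $x,u\in\Gamma$ we have

$$|\langle\nabla\phi(z),x-u\rangle|\le4t+\tfrac14\|x-u\|.$$

Hence $\|x-u\|\le7t$ whenever the projections of $x$ and $u$ onto $\nabla\phi(z)^\perp$ are within distance $t$. So $\Gamma$ is covered by $C(r/t)^{d-1}$ sets of diameter at most $7t$.

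*Case 1.* The covering gives $\mu(B)\le Cr^{d-1}t^\alpha$. The balls of a packing are disjoint, so $\sum r^{d+1}\le\sum r^d\le C$. The claim follows.

*Case 2.* Let $p$ be the density and $c_\rho$ its Hölder constant, and put $\ell=Lt$. For $x\in X\cap B$, convexity shows that $X\cap B(x,\ell)\subset2B$ contains a ball of radius $c\ell$. On that ball the derivative of $\phi$ in the direction $\nabla\phi(z)$ is at least $3/4$. Therefore

$$c\,\ell^{d+2}\big(p(x)-c_\rho\ell^\theta\big)_+\le\int_{B(x,\ell)}\phi^2d\mu.$$

Integrating over $x\in X\cap B$ gives, for $L$ large enough,

$$\int_{X\cap B}(p-c_\rho\ell^\theta)_+\,dx\le CL^{-2}\mu(B)\le\tfrac14\mu(B).$$

Thus $\frac34\mu(B)\le\mu(\Gamma)\le\frac14\mu(B)+c_\rho\ell^\theta\operatorname{vol}(\Gamma)$. It follows that $\mu(B)\le Cr^{d-1}t^{1+\theta}$, and we sum as in case 1.

*Case 3.* Put $\epsilon=\min\{1,\sqrt{c_0}/4\}$ and $\ell=\epsilon r$. Boundedly many balls $B(x,\ell)$ centred in $B\cap\operatorname{supp}\mu$ cover that set, so one of them has mass at least $c\mu(B)$. On this ball, $\phi$ is within $\epsilon\ell$ of an affine function of slope at least $3/4$. Hence

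$$t^2\mu(B)\ge\big(\tfrac34\sqrt{c_0}-\epsilon\big)^2\ell^2\,c\,\mu(B).$$

This forces $r\le Ct$, so no such $B$ exists when $L$ is large. ■

### Proof of Theorem 3

The proof has two steps. The first reduces the risk to a variational quantity, and the second evaluates that quantity by packings.

Call a finite system $\vec g_1,\dots,\vec g_n\in\mathcal H^\nabla$, with $\vec g_j=(g_j,\nabla g_j)$, *admissible* if

$$\sum_j\|\vec g_j\|_{\mathcal K}^2\le1,\qquad\big(\langle g_j,g_k\rangle_\mu\big)_{j,k}\preceq\frac1mI.$$

Let $\Lambda_m=\Lambda_m(\mathcal K,\mu)$ be the supremum of $\sum_j\|\vec g_j\|_\mu^2$ over admissible systems. Mixing a system by an orthogonal matrix preserves admissibility and this sum. We may therefore take the $\vec g_j$ orthogonal in $\mathcal H_{\mathcal K}$.

**Proposition 3** *There is an absolute constant $C$ such that, for every $\mathcal K$ and $\mu$,*

$$\frac{\Lambda_m}{41}\le\mathcal R_m(\mathcal K,\mu)\le\widehat{\mathcal R}_m(\mathcal K,\mu)\le C\Big(\Lambda_m+\frac{\log m}m\Big).$$

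We need three lemmas. Put $\delta_n=40\log(2n)/n$.

**Lemma 5** *Let $Z_1,\dots,Z_n$ be independent, identically distributed positive operators of trace at most one on a separable Hilbert space. Let $Z$ be their expectation and $\bar Z$ their average. With probability at least $1-1/n$,*

$$Z\preceq2\bar Z+\delta_nI,\qquad\bar Z\preceq\tfrac32Z+\tfrac12\delta_nI.$$

**Proof:** We use the intrinsic Bernstein inequality [17, Theorem 7.7.1]. It concerns independent centred Hermitian matrices with $\|Y_i\|\le\ell$ and $\sum_i\mathbb EY_i^2\preceq Q$. With $v=\|Q\|$, it states that for $t\ge\sqrt v+\ell/3$,

$$\mathbb P\Big\{\lambda_{\max}\Big(\sum_iY_i\Big)\ge t\Big\}\le\frac{4\operatorname{tr}Q}{v}\exp\Big(-\frac{t^2/2}{v+\ell t/3}\Big).$$

In finite dimension, take $Y_i=\pm\frac1n(Z+\delta_nI)^{-1/2}(Z_i-Z)(Z+\delta_nI)^{-1/2}$ and $\ell=1/(n\delta_n)\le1/27$. Then $\sum_i\mathbb EY_i^2\preceq\ell Z(Z+\delta_nI)^{-1}$. Raising the top eigenvalue of this matrix to $\ell$ gives a matrix $Q$ with $v=\ell$ and $\operatorname{tr}Q/v\le1+n$.

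For $t=1/2$, the two failure probabilities sum to at most $8(1+n)(2n)^{-4}\le1/n$. Outside these events, $\pm(\bar Z-Z)\preceq\frac12(Z+\delta_nI)$, which is the claim. The general case follows by compressing to an increasing sequence of finite dimensional subspaces with dense union. ■

**Lemma 6** *If $\hat f$ minimizes $\|Uh-v\|^2+\lambda\|h\|^2$ over a Hilbert space, then for every $f$,*

$$\|U(\hat f-f)\|^2+\lambda\|\hat f-f\|^2\le\|Uf-v\|^2+\lambda\|f\|^2.$$

**Proof:** The left side is the value of the objective at $f$ minus its minimum, and the minimum is non-negative. ■

Define $V:\mathcal H^\nabla\to L^2(\mu;\mathbb R^{d+1})$ and $S:\mathcal H^\nabla\to L^2(\mu)$ by $V\vec f=\vec f$ and $S\vec f=f_1$. Both have Hilbert–Schmidt norm at most one.

**Lemma 7** *We have $\inf_A\{\|V-AS\|^2+\frac1m\|A\|_{HS}^2\}\le\Lambda_m$, the infimum being over Hilbert–Schmidt operators.*

**Proof:** Let $\mathcal O$ be the set of positive operators on $\mathcal H^\nabla$ of trace at most one. It is convex and weak* compact. The expression in braces is the maximum over $\Omega\in\mathcal O$ of

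$$\varphi(A,\Omega)=\|(V-AS)\Omega^{1/2}\|_{HS}^2+\tfrac1m\|A\|_{HS}^2.$$

This function is convex and continuous in $A$. It is affine and weak* continuous in $\Omega$, because $V-AS$ is compact. Under these conditions Sion's minimax theorem [16] gives $\inf_A\max_\Omega\varphi=\sup_\Omega\inf_A\varphi$.

Given $\Omega$, set

$$U=S\Omega^{1/2},\quad Q=(I+mU^*U)^{-1},\quad A=mV\Omega^{1/2}QU^*,\quad\Sigma=\Omega^{1/2}Q\,\Omega^{1/2}.$$

Then $(V-AS)\Omega^{1/2}=V\Omega^{1/2}Q$. Since $Q^2+mQU^*UQ=Q$, we get $\varphi(A,\Omega)=\operatorname{tr}(V\Sigma V^*)$.

Moreover, $\operatorname{tr}\Sigma\le1$ and $S\Sigma S^*=UQU^*\preceq I/m$. Hence every finite part of the spectral decomposition $\Sigma=\sum_j\vec g_j\otimes\vec g_j$ is admissible. Thus $\operatorname{tr}(V\Sigma V^*)\le\Lambda_m$. ■

**Proof of Proposition 3:** *Lower bound.* We use the van Trees argument [4, 9]. Take an admissible system orthogonal in $\mathcal H_{\mathcal K}$, and put $\mathcal T=\sum_j\|\vec g_j\|_\mu^2$.

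Draw $\omega\in[-1,1]^n$ with density $\prod_j\cos^2(\pi\omega_j/2)$, and let $\vec f_\omega=(f_\omega,\nabla f_\omega)=\frac12\sum_j\omega_j\vec g_j$. Then $\|\vec f_\omega\|_{\mathcal K}\le\frac12$ and $|f_\omega|\le\frac12$. Let $y\in\{-1,1\}$ have conditional mean $f_\omega(x)$.

Let $\ell_j$ be the derivative in $\omega_j$ of the logarithm of the joint density of $(\omega,\mathbf z)$. Then

$$(\mathbb E\,\ell_j\ell_k)_{j,k}=\pi^2I+\frac m4\,\mathbb E\Big(\int\frac{g_jg_k}{1-f_\omega^2}\,d\mu\Big)_{j,k}\preceq\Big(\pi^2+\frac13\Big)I.$$

For an estimator $\tilde f$ of finite risk, integration by parts in $\omega$ gives

$$\mathbb E\Big\langle\tilde f-\vec f_\omega,\sum_j\ell_j\vec g_j\Big\rangle_\mu=\frac{\mathcal T}2.$$

By Cauchy–Schwarz, $\mathcal T^2/4\le(\pi^2+\frac13)\,\mathcal T\,\mathbb E\|\tilde f-\vec f_\omega\|_\mu^2$. The lower bound follows since $4(\pi^2+\frac13)<41$.

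*Upper bound.* Put $\delta=\delta_m$ and $\lambda=\lambda_{\mathbf x}+1/m$. Define $V_{\mathbf x}\vec f=m^{-1/2}(\vec f(x_j))_j$ and $S_{\mathbf x}\vec f=m^{-1/2}(f_1(x_i))_i$. Then

$$\lambda_{\mathbf x}=\min_W\big\{\|V_{\mathbf x}-WS_{\mathbf x}\|^2+\tfrac1m\|W\|_{HS}^2\big\}.$$

Given $\mathbf x$, the noise variables are independent and centred, with variance at most one. So the optimal $W$ satisfies $\mathbb E[\|m^{-1/2}W\mathbf y-V_{\mathbf x}\vec f_\rho\|^2\mid\mathbf x]\le\lambda_{\mathbf x}$. By Lemma 6, the error $\vec g=\hat f_{\mathbf z}-\vec f_\rho$ satisfies

$$\mathbb E\big[\|V_{\mathbf x}\vec g\|^2+\lambda\|\vec g\|_{\mathcal K}^2\mid\mathbf x\big]\le2\lambda.$$

Let $\mathcal G$ be the event of Lemma 5 for $Z=V^*V$ and $\bar Z=V_{\mathbf x}^*V_{\mathbf x}$. Using $\|\vec g\|_\mu\le\|\vec g\|_{\mathcal K}$ outside $\mathcal G$, we obtain

$$\mathbb E\|\vec g\|_\mu^2\le4\,\mathbb E[\lambda_{\mathbf x}1_{\mathcal G}]+2\delta+6/m.\tag{9}$$

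It remains to exhibit good weights. By Lemma 7, choose $A$ with $\|V-AS\|^2+\frac1m\|A\|_{HS}^2\le\Lambda_m+\delta$.

Let $P$ be the spectral projection of $V^*V$ onto the eigenvalues above $\delta$. Choose eigenvectors $u_l$ spanning its range, scaled so that the $Vu_l$ are orthonormal. Put $b(x)=\sum_l(A^*Vu_l)(x)\,u_l$, so that $\int\|Vb(x)\|^2d\mu(x)\le\|A\|_{HS}^2$. Define

$$L\vec f=\int b(x)f_1(x)\,d\mu(x),\qquad L_{\mathbf x}\vec f=\frac1m\sum_ib(x_i)f_1(x_i).$$

We have $(P-L)\vec f=\sum_l\langle(V-AS)\vec f,Vu_l\rangle u_l$, and $L_{\mathbf x}$ is an average of independent rank-one operators with mean $L$. Therefore

$$\|V(P-L)\|\le\|V-AS\|,\qquad\mathbb E\|V(L-L_{\mathbf x})\|_{HS}^2\le\tfrac1m\|A\|_{HS}^2.$$

Let $W'_{ji}$ be the value of $b(x_i)/m$ at $x_j$. Then

$$V_{\mathbf x}-W'S_{\mathbf x}=V_{\mathbf x}(I-P)+V_{\mathbf x}(P-L)+V_{\mathbf x}(L-L_{\mathbf x}),\qquad\|W'\|_{HS}^2=\frac1m\sum_i\|V_{\mathbf x}b(x_i)\|^2.$$

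On $\mathcal G$ we have $\|V_{\mathbf x}(I-P)\|^2\le2\delta$, and $\|V_{\mathbf x}h\|^2\le2\|Vh\|^2$ for $h$ in the range of $P$. Consequently,

$$\mathbb E[\lambda_{\mathbf x}1_{\mathcal G}]\le6\delta+6\|V-AS\|^2+\tfrac8m\|A\|_{HS}^2\le8\Lambda_m+14\delta.$$

Substituting this in (9) completes the proof. ■

We turn to the second step. The next lemma passes from functions to packings, with a constant that does not depend on the number $n$ of functions.

**Lemma 8** *Let $\Psi:X\to\mathbb R^n$ be $C^1$, with Jacobian satisfying $\|\Psi'(x)\|_{HS}\le1$ and $\|\Psi'(x)-\Psi'(u)\|_{HS}\le\|x-u\|^\beta$. Then there are a packing $\mathcal B$ and unit vectors $v_B\in\mathbb R^n$ such that*

$$\int\|\Psi'\|_{HS}^2\,d\mu\le C(d,\beta)\,e(\mathcal B),\qquad\iota(B)\le\int_{2B}\langle v_B,\Psi\rangle^2d\mu\quad(B\in\mathcal B).$$

**Proof:** Let $h(x)$ be the operator norm of $\Psi'(x)$. Then $\|\Psi'\|_{HS}^2\le dh^2$ and $|h(x)-h(u)|\le\|x-u\|^\beta$. Put $q=2^{1/\beta}$, and on $\{h>0\}$ put $r(x)=(h(x)/8)^{1/\beta}$.

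Suppose that $B(z,2r(z))$ meets $B(u,2r(u))$ and $r(u)\le r(z)$. Then $h(z)-h(u)\le(4r(z))^\beta\le h(z)/2$, so

$$r(z)\le q\,r(u).\tag{10}$$

Choose a maximal set of points $z\in\{h>0\}$ for which the small balls $B(z,r(z)/2q)$ are disjoint. This set is countable. For any $x\in\{h>0\}$, the small ball of $x$ meets that of a chosen point $z$, and (10) gives $\|x-z\|<r(z)$. So the balls $B=B(z,r(z))$ cover $\{h>0\}$. On each of them $h\le9r(z)^\beta$, and hence

$$\int\|\Psi'\|_{HS}^2\,d\mu\le81d\sum_Be(B).$$

By (10) and the disjointness of the small balls, a comparison of volumes shows that each $2B$ meets at most $C(d,\beta)$ other doubles. Greedy colouring splits the cover into boundedly many families with disjoint doubles. Each family has total energy at most one. Let $\mathcal B$ be a finite subfamily carrying at least half of the energy of the best family.

For $B=B(z,r(z))$, choose a unit vector $v_B$ with $\|\Psi'(z)^Tv_B\|=h(z)$. Since $1/h(z)=r(z)^{-\beta}/8$, the function $\langle v_B,\Psi\rangle/h(z)$ is a defining function for $B$. Thus $\iota(B)\le\frac1{64}\int_{2B}\langle v_B,\Psi\rangle^2d\mu$. ■

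The following lemma goes in the other direction.

**Lemma 9** *Let a packing be split into subfamilies $\mathcal B_1,\dots,\mathcal B_N$. There are functions $\vec g_j=(g_j,\nabla g_j)$ with disjoint supports such that*

$$\|g_j\|_\mu^2\le\iota(\mathcal B_j),\qquad\|\nabla g_j\|_\mu^2\ge c(d,\beta)\,e(\mathcal B_j).$$

*The kernel $\mathcal K(x,u)=\sum_j\vec g_j(x)\vec g_j(u)^T$ belongs to $\mathbb K_\beta$, and $\|\vec g_j\|_{\mathcal K}\le1$.*

**Proof:** Fix a smooth $\chi:\mathbb R^d\to[0,1]$ equal to one on $B(0,1)$ and supported in $B(0,3/2)$. For $B=B(z,r)$, let $\phi_B$ attain $\iota(B)$, with $|\phi_B|\le5r$. Define

$$g_B(x)=c_1r^\beta\chi\big((x-z)/r\big)\phi_B(x),$$

extended by zero to $X$. By the product rule, $|g_B|\le Cc_1r^{1+\beta}$ and $\|\nabla g_B\|\le Cc_1r^\beta$, and the $\beta$-Hölder constant of $\nabla g_B$ is at most $Cc_1$. Choose $c_1\le1$ so that the supremum norm and the $\beta$-Hölder constant of $(g_B,\nabla g_B)$ are both at most $1/2$.

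Set $g_j=\sum_{B\in\mathcal B_j}g_B$. Each point lies in at most one double, so $\mathcal K\in\mathbb K_\beta$. The $\vec g_j$ are the coordinates of a feature map for $\mathcal K$, so $\|\vec g_j\|_{\mathcal K}\le1$. Finally, $\|g_B\|_\mu^2\le\iota(B)$, and $\|\nabla g_B\|\ge\frac34c_1r^\beta$ on $X\cap B$. ■

We now combine the two steps.

*Reduction to packings.* Let $\mathcal K\in\mathbb K_\beta$. Take an orthogonal admissible system, ordered so that the numbers $\sigma_j=\|\vec g_j\|_{\mathcal K}^2>0$ are non-increasing. Let $N$ run through the powers of two not exceeding the size of the system. Then $N\sigma_N\le1$ and $\sum_NN\sigma_N\le2$. Bessel's inequality gives

$$\sum_{N\le j<2N}\|\vec g_j(x)\|^2\le\sigma_N,\qquad\sum_{N\le j<2N}\|\vec g_j(x)-\vec g_j(u)\|^2\le\sigma_N\|x-u\|^{2\beta}.$$

So Lemma 8 applies to $\Psi=\sigma_N^{-1/2}(g_j)_{N\le j<2N}$. By admissibility, the resulting packing $\mathcal B_N$ satisfies

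$$\max_{B\in\mathcal B_N}\iota(B)\le\frac1{m\sigma_N},\qquad\iota(\mathcal B_N)\le\frac N{m\sigma_N}.\tag{11}$$

The first components of a block satisfy $\sum_{N\le j<2N}\|g_j\|_\mu^2\le\min\{N/m,1/N\}$. Summing over the blocks gives

$$\sum_j\|\vec g_j\|_\mu^2\le4m^{-1/2}+C\sum_N\sigma_N\,e(\mathcal B_N).\tag{12}$$

*Part 1.* Let $\tau=m^{-1/(2+2\beta)}$ and let $x^1$ denote the first coordinate of $x$. Lemma 8 applies to

$$\Psi(x)=\tfrac12\tau^{1+\beta}\big(\cos(x^1/\tau),\ \sin(x^1/\tau)\big).$$

It yields a packing with $e(\mathcal B)\ge c\tau^{2\beta}$ and $\iota(\mathcal B)\le1/m$. Hence $\Phi_m\ge cm^{-\beta/(1+\beta)}\ge cm^{-1/2}$.

By (3), (11) and $N\le1/\sigma_N$, we have $\sigma_Ne(\mathcal B_N)\le3\Phi_m$. The terms of (12) with $N>m$ sum to at most $C/m$. Thus $\Lambda_m\le C\Phi_m\log m$, and Proposition 3 gives the upper bound.

For the lower bound, take any packing $\mathcal B$, and let $N$ be the denominator in (3), rounded up. Distribute the balls among $N$ subfamilies, placing each ball in a subfamily of least current information. Then

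$$\iota(\mathcal B_j)\le\frac{\iota(\mathcal B)}N+\max_B\iota(B)\le\frac{2N}m.$$

For the kernel of Lemma 9, the system $(\vec g_j/\sqrt{2N})_j$ is admissible. So $\Lambda_m\ge c\,e(\mathcal B)/N$, and Proposition 3 gives the lower bound.

*Part 2.* Put $\zeta=\gamma/(2+\gamma)$ and assume (a). By (5) and (11),

$$\sum_N\sigma_Ne(\mathcal B_N)\le Cm^{-\zeta}\sum_NN^{2\zeta-1}(N\sigma_N)^{1-\zeta}.$$

If $\gamma<2$, then $\zeta<1/2$ and the last sum is bounded by a geometric series. Now (12) and Proposition 3 give (c).

If $\gamma=2$, we use the same estimate for $N\le m$ only. Cauchy–Schwarz gives $\sum_{N\le m}\sqrt{N\sigma_N}\le C\sqrt{\log m}$, and the remaining blocks contribute at most $C/m$. This proves the last assertion of part 2.

Clearly (c) implies (b). Suppose now that (a) fails. For each $n\ge1$ there is then a packing of $t_n$-flat balls, with $t_n>0$, whose energy satisfies $e_n>16^nt_n^\gamma$. Lemma 9 with $N=1$ gives $\vec g_n$ with

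$$\|g_n\|_\mu^2\le t_n^2e_n,\qquad\|\vec g_n\|_\mu^2\ge c\,e_n.$$

The single kernel $\mathcal K(x,u)=\sum_n2^{-n}\vec g_n(x)\vec g_n(u)^T$ lies in $\mathbb K_\beta$, and $\|2^{-n/2}\vec g_n\|_{\mathcal K}\le1$.

Put $m_n=\lfloor1/(t_n^2e_n)\rfloor$, which tends to infinity because $e_n\le1$. The function $2^{-n/2}\vec g_n$ is by itself admissible for the sample size $m_n$. Using $2\zeta=\gamma(1-\zeta)$ and $1-\zeta\ge\frac12$, we find

$$m_n^\zeta\,\mathcal R_{m_n}(\mathcal K,\mu)\ge c\,2^{-n}\big(e_n/t_n^\gamma\big)^{1-\zeta}\ge c\,2^n.$$

So (b) fails.

*Part 3.* If $F_\mu(0)>0$, Lemma 9 gives a kernel and a function $\vec g$ in its unit ball with $\|g\|_\mu=0<\|\vec g\|_\mu$. Then $\Lambda_m\ge\|\vec g\|_\mu^2$ for all $m$, so $\mathcal R_m\not\to0$.

Suppose $F_\mu(0)=0$. We claim that $F_\mu(t)\to0$ as $t\to0$. Otherwise Lemma 9 gives functions $g_n$, bounded in $C^{1,\beta}(X)$, with $\|g_n\|_\mu\to0$ and $\|\nabla g_n\|_\mu\ge c$.

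A subsequence converges in $C^1$ to some $g\in C^{1,\beta}(X)$. This limit vanishes on $\operatorname{supp}\mu$, and $\nabla g(z)\ne0$ at some $z\in\operatorname{supp}\mu$. For small $r$, the function $g/\|\nabla g(z)\|$ is a defining function for $B(z,r)$. That ball is $0$-flat and has positive energy, a contradiction.

By (4) and (11), for every $t>0$,

$$\sigma_Ne(\mathcal B_N)\le\min\Big\{\frac1N,\ F_\mu(t)+\frac N{mt^2}\Big\}.$$

The right side does not depend on the kernel or on the system. By dominated convergence, its sum over all powers of two tends to zero as $m\to\infty$ and then $t\to0$. Together with (12) and Proposition 3, this completes the proof of the theorem. ■

### Proof of Proposition 2

Proposition 1 gives $F_\mu(t)=O(t^2)$, so (5) yields $\Phi_m\le Cm^{-1/2}$. By Theorem 3 and Proposition 3, it remains to find, for large $m$, a kernel with $\Lambda_m\ge c\sqrt{L/m}$, where $L=\log m$.

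Under $\mu$ we have $x=\frac12+\sum_{i\ge1}3^{-i}\epsilon_i$, with independent symmetric signs $\epsilon_i$. Fix a smooth $\psi$ with $\psi(x)=x$ for $|x|\le2/3$ and $\psi(x)=0$ for $|x|\ge1$. For an interval $J$ of generation $k$ with centre $z_J$, put $g_J(x)=9^{-k}\psi(3^k(x-z_J))$.

Functions of the same generation do not overlap. If $g_J''(x)\ne0$, then the distance from $x$ to the Cantor set lies in $(3^{-k}/6,\,3^{-k}/2)$. These ranges are disjoint for different $k$. So at each point at most one $g_J''$ is non-zero.

Consider the generations $k\ge1$ with $1\le9^{-k}\sqrt{m/L}\le2^k$. Their number lies between $cL$ and $L$. Let $N_k$ be the power of two with

$$N_k\le9^{-k}\sqrt{m/L}<2N_k.$$

Split generation $k$ into $N_k$ groups of equal size. Let $E_{kj}$ be the union of the intervals in group $j$, and let $g_{kj}$ be the sum of the corresponding $g_J$. By the preceding paragraph, $\mathcal K(x,u)=c_2^2\sum_{k,j}\vec g_{kj}(x)\vec g_{kj}(u)^T$ belongs to $\mathbb K_1$ for an absolute constant $0<c_2\le1$.

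We check that the functions $\vec h_{kj}=c_2(LN_k)^{-1/2}\vec g_{kj}$ form an admissible system. Their squared $\mathcal K$-norms sum to at most one. On the Cantor set,

$$\sum_{k,j}a_{kj}h_{kj}=c_2\sum_{n\ge1}3^{-n}\sum_k\epsilon_{k+n}U_k,\qquad U_k=\frac{9^{-k}}{\sqrt{LN_k}}\sum_ja_{kj}1_{E_{kj}}.$$

Here $\|U_k\|_\mu^2\le\frac4m\sum_ja_{kj}^2$, and $U_k$ depends only on $\epsilon_1,\dots,\epsilon_k$. For fixed $n$, the terms $\epsilon_{k+n}U_k$ are therefore orthogonal. Since $\sum_n3^{-n}=\frac12$, we obtain $\|\sum a_{kj}h_{kj}\|_\mu^2\le\frac1m\sum a_{kj}^2$, as required.

Each generation contributes

$$\sum_j\|h_{kj}'\|_\mu^2=\frac{c_2^2\,9^{-k}}{LN_k}\ge\frac{c_2^2}{\sqrt{Lm}}.$$

Summing over at least $cL$ generations gives the claim. ■

### Proof of Theorem 4

Put $k(x,u)=s^{-d}\exp(-\|x-u\|^2/2s^2)$, $\xi(x,u)=\mathcal K_u(1,x-u)$ and $\eta=\lambda s^2$. Then $\|\xi\|_{\mathcal K}^2\le2$. Let the subscript $ij$ denote evaluation at $(x_i,x_j)$. The solution of (2) is

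$$\vec f_{\mathbf z}=(T_{\mathbf x}+\eta I)^{-1}\frac1{m^2}\sum_{i,j}k_{ij}y_i\xi_{ij},\qquad T_{\mathbf x}=\frac1{m^2}\sum_{i,j}k_{ij}\,\xi_{ij}\otimes\xi_{ij}.$$

Define

$$\hat p=\max_i\frac1m\sum_jk_{ij},\qquad\hat b=\frac1{m^2}\sum_{i,j}k_{ij}\|x_i-x_j\|^{2+2\beta},\qquad\vec g=\mathbb E[\vec f_{\mathbf z}\mid\mathbf x]-\vec f_\rho.$$

By Cauchy–Schwarz in $j$, the conditional covariance of $m^{-2}\sum_{i,j} k_{ij}y_i\xi_{ij}$ is at most $(M^2\hat p/m)\,T_{\mathbf x}$. Also, $\|T_{\mathbf x}(T_{\mathbf x}+\eta I)^{-2}\|\le1/(4\eta)$, and the inclusion of $\mathcal H_{\mathcal K}$ in $L^2(\mu)$ has Hilbert–Schmidt norm at most one. Hence

$$\mathbb E\big[\|\vec f_{\mathbf z}-\vec f_\rho\|_\mu^2\mid\mathbf x\big]\le\|\vec g\|_\mu^2+\frac{M^2\hat p}{4m\eta}.\tag{13}$$

Taylor's formula gives $|f_\rho(x_i)-\langle\vec f_\rho,\xi_{ij}\rangle_{\mathcal K}|\le R\|x_i-x_j\|^{1+\beta}$. Applying Lemma 6 to the noiseless outputs yields

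$$\langle\vec g,T_{\mathbf x}\vec g\rangle_{\mathcal K}+\eta\|\vec g\|_{\mathcal K}^2\le R^2(\eta+\hat b).\tag{14}$$

*Part 1.* Here $\beta=1$ and $\eta=s^4$. The choice of $s$ ensures $ms^{9/2}\ge1$ and $m^2s^{d+9/2}\ge1$.

We first bound the variance. Let $p^*=\sup_u\frac1m\sum_ik(x_i,u)\ge\hat p$. Let $n_Q$ count the inputs in a cube $Q$ of the grid of side $s$. Then $p^*\le C(ms^d)^{-1}\max_Qn_Q$. Summing over the $O(s^{-d})$ cubes that meet $X$, we have

$$\mathbb E\max_Qn_Q\le\log\sum_Q\mathbb E\exp(n_Q)\le C(\log m+ms^d).$$

Therefore

$$\frac{1+\mathbb Ep^*}{ms^4}\le Cs^{1/2}\log m.\tag{15}$$

This bounds the last term of (13).

Next we compare $T_{\mathbf x}$ with $T=\iint k\,\xi\otimes\xi\,d\mu\,d\mu$. Put $n=\lfloor m/2\rfloor$ and

$$T_1=\frac1n\sum_{i\le n}\int(k\,\xi\otimes\xi)(x_i,u)\,d\mu(u),\qquad T_2=\frac1{n^2}\sum_{i\le n<j\le2n}k_{ij}\,\xi_{ij}\otimes\xi_{ij}\preceq9T_{\mathbf x}.$$

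The operator $T_1$ is an average of independent operators with mean $T$ and trace at most $C$. Given $x_1,\dots,x_n$, the operator $T_2$ is an average over $j$ of independent operators with mean $T_1$. Their traces are at most $\frac2n\sup_u\sum_{i\le n}k(x_i,u)\le6p^*$.

Apply Lemma 5, rescaled, to both averages, using the trace bounds on the exceptional events. This gives $T\preceq36T_{\mathbf x}+\Delta I$ for a random $\Delta\ge0$ with

$$\mathbb E\Delta\le C(1+\mathbb Ep^*)\frac{\log m}m\le Cs^4,$$

where the last step uses (15).

We now bound $T$ from below. Let $q(u)=s^{-d}\mu(B(u,s))$. If $v_0^2+s^2\|v\|^2=1$, the set

$$\{x\in B(u,s):|v_0+\langle v,x-u\rangle|\le\tau\}$$

has volume at most $C\tau s^d$. Indeed, it lies in a slab of width $4\tau s$ if $s\|v\|\ge1/2$, and otherwise it is empty for $\tau<1/3$. For $\tau=cq(u)$, this set carries at most half the mass of $B(u,s)$. Consequently,

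$$\langle\vec g,T\vec g\rangle_{\mathcal K}\ge cs^2\int q^3\|\vec g\|^2d\mu.$$

Covering $X$ by $O(s^{-d})$ cubes of diameter less than $s$ shows that $\mu\{q\le\tau\}\le C\tau$. Thus, for every $\tau>0$,

$$\|\vec g\|_\mu^2\le C\tau\|\vec g\|_{\mathcal K}^2+C\tau^{-3}s^{-2}\langle\vec g,T\vec g\rangle_{\mathcal K}.$$

Choose $\tau^4=s^2(1+\Delta/s^4)$. Then (14) gives $\|\vec g\|_\mu^2\le C\tau(1+\hat b/s^4)$, and $\mathbb E\tau^4\le Cs^2$.

Finally, the function $H(x,u)=k(x,u)\|x-u\|^4$ vanishes on the diagonal. It satisfies $\sup_u\int H(x,u)\,d\mu(x)\le Cs^4$ and $\iint H^2d\mu\,d\mu\le Cs^{8-d}$. Expanding the square gives

$$\mathbb E\hat b^2\le Cs^8\big(1+m^{-2}s^{-d}\big)\le Cs^8.$$

By Cauchy–Schwarz, $\mathbb E\|\vec g\|_\mu^2\le Cs^{1/2}=Cm^{-a}$. Together with (13) and (15), this proves part 1.

*Part 2.* Almost surely $s>0$, and $s^dk_{ij}\le m^{-2}$ for $i\ne j$. Since $\nu\ge1/m$, we have

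$$\eta=\frac\nu{ms^d},\qquad\hat p\le\frac2{ms^d},\qquad\hat b\le\eta.$$

The last term of (13) is therefore at most $M^2/(2m\nu)$.

Because $\mathcal K$ is a gradient kernel, $\vec g=(g,\nabla g)$. Keeping only the terms $i=j$ on the left of (14) gives

$$\frac1m\sum_ig(x_i)^2+\nu\|\vec g\|_{\mathcal K}^2\le2R^2\nu.$$

Apply Lemma 5 with $Z=S^*S$. With probability at least $1-1/m$, it gives $\|g\|_\mu^2\le R^2(4\nu+2\delta_m)\le C\nu$.

On this event, Lemma 8 for $\Psi=g/(\sqrt2R)$ and inequality (5) give $\|\nabla g\|_\mu^2\le C\nu^\zeta$, where $\zeta=\gamma/(2+\gamma)$. Outside this event, $\|\vec g\|_\mu^2\le2R^2$. Since $\nu^\zeta=1/(m\nu)=m^{-\gamma/(2+2\gamma)}$, the claim follows from (13). ■
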